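# Entanglement and the Equivalence of Information Structures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask when two finite information structures are interchangeable for $n$ players who cannot communicate but can share entanglement (in the commuting-operator model). Draw from a structure several times, and consider the probability of a given sequence of states together with a given pattern of repeated signals for each player. The pattern is *noncrossing* if no player's repetitions interleave. We prove that two structures which agree on all noncrossing patterns have the same quantum equilibrium outcomes in every finite game. The converse holds when every signal profile is possible and no signals can be merged without loss, and it then follows already from equal values in common-interest games. This classifies all full-support structures by their value to entangled teams. The main step extends the planar characterization of quantum isomorphism, due to Mančinska and Roberson, from two players to any number.

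## 1. Introduction.

Dahl and Landsburg [DL] showed that two ways of modeling private information, interchangeable in classical game theory, can come apart when the players hold entangled coins. This raises a basic question. Once entanglement is available, which features of the players' information matter?

Belief hierarchies retain too little, since two structures with the same hierarchies can be worth different amounts to an entangled team. The classical theory retains too much, since two structures with different classical values can have the same quantum equilibrium outcomes in every game.

We answer the question with a list of ordinary probabilities. Draw a state and a signal profile $k$ times independently. For each player, divide the $k$ rounds into blocks. Ask for the probability that the states form a given sequence and that each player's signal is constant on each of her blocks. The probabilities that matter are those in which no player has two blocks interleaved in the order $ABAB$.

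If two finite structures agree on these, they have the same quantum equilibrium outcomes in every finite game. Conversely, suppose that both structures have full support and that neither has signals which can be merged without loss. If they disagree on one of these probabilities, then some common-interest game tells them apart. Merging signals brings any full-support structure into the required form without changing its common-interest values. With independent signals the merging is explicit and also preserves equilibria. Full support cannot be dropped. Throughout, entanglement is modeled by commuting operators, so it may be infinite-dimensional.

Lehrer, Rosenberg and Shmaya ([LRS1], [LRS2]) characterize the classical equivalences by mutual garbling, following Blackwell [Bl]. Their method gives our Lemma 3.5. That lemma asserts the existence of a device, and does not say which features of the information are preserved.

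The closest earlier work concerns quantum isomorphism of graphs, which is defined by a two-player game [AM]. Mančinska and Roberson [MR] proved that two graphs are quantum isomorphic exactly when they admit equally many homomorphisms from every planar graph. Cai and Young [CY] extended this to weighted graphs, and to tensors acted on by a single quantum permutation matrix. They also raised the question of a tensor isomorphism game with $n$ players. For the special case of $n$-player XOR games, the "refutations" of [BHKN] are in effect noncrossing pairings.

For two players, Section 5 amounts to a short new proof of the theorem of [MR], in weighted bipartite form. Our contributions are the extension to $n$ players, the transfer of equilibria, and the proof that equal values force a quantum isomorphism.

Section 2 gives two informal examples. Section 3 sets up the model and Section 4 states the theorem. Sections 5, 6 and 7 prove its three parts, with one algebraic lemma left to the appendix. Section 8 contains consequences and further examples.

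## 2. Cats, Dogs and a Third Player.

**Example 2.1.** Each of two players sees a question $c_i$ (1 for cats, 0 for dogs) and a bit $e_i$. All four are independent fair coins. Payoffs depend on the state $(c_1,c_2,d)$, where, modulo 2,

$$d=e_1+e_2\ \text{ in structure } p,\qquad d=e_1+e_2+c_1c_2\ \text{ in structure } q.$$

In both structures it is common knowledge that each player knows her own question and regards the rest of the state as uniform. So the belief hierarchies agree.

Now let each player name a bit, and let them win if the bits sum to $d$. Under $p$ they always win. Under $q$ they face the cat/dog game of [DL], whose quantum value is $\cos^2(\pi/8)$.

The difference can be seen without quantum mechanics. Take four rounds with questions $00,01,11,10$. Suppose Player One's signal repeats in rounds $\{1,2\}$ and $\{3,4\}$, and Player Two's in rounds $\{1,4\}$ and $\{2,3\}$. Then the four values of $d$ sum to 0 under $p$ and to 1 under $q$. Neither player's blocks interleave.

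**Example 2.2.** Now take three players with signals $(c_i,e_i)$ as before. The state is $(c,d)$, and $d$ is blank when the number $|c|$ of cat questions is odd. Otherwise

$$d=e_1+e_2+e_3\ \text{ in } p,\qquad d=e_1+e_2+e_3+|c|/2\ \text{ in } q.$$

Consider naming bits that sum to $d$ whenever $d$ is not blank. Classical players can always do this under $p$. Under $q$, taking all $e_i=0$, they would need functions with $\sum_i g_i(c_i)=|c|/2$ for the four even $c$. Adding these four equations gives $0=1$.

The Greenberger–Horne–Zeilinger state does supply bits $g_i$ with this sum [Me]. Replacing $e_i$ by $e_i+g_i$ then converts either structure into the other.

Four rounds again distinguish $p$ from $q$. The questions are $000,011,101,110$, and the players' blocks are

$$\{1,2\}\{3,4\},\qquad \{1,3\}\{2,4\},\qquad \{1,4\}\{2,3\}.$$

This time some player's blocks interleave, however we order the rounds. Our theorem says that this accounts for the difference between the two examples.

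## 3. Structures and Environments.

Fix $n\ge2$ players and a finite set $\Theta$ of states.

**Definition 3.1.** An *information structure* is a probability distribution $p$ on $\Theta\times X$, where $X=X_1\times\dots\times X_n$ is finite and every signal in every $X_i$ has positive probability. Write $p(x)=\sum_\theta p(\theta,x)$. The structure has *full support* if $p(x)>0$ for all $x\in X$. (The state may still be a function of the signals.) A second structure $q$ will have signal sets $Y_i$.

**Definition 3.2.** A *quantum environment* consists of a Hilbert space, a unit vector $\psi$, and mutually commuting von Neumann algebras $\mathcal A_1,\dots,\mathcal A_n$ on that space.

A *strategy* for Player $i$, with inputs $s\in X_i$ and outputs $t\in Y_i$, is a family of positive operators $M^i_{st}\in\mathcal A_i$ with $\sum_tM^i_{st}=1$. A strategy profile in some environment defines a *quantum kernel*

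$$K(y|x)=\langle\psi,\,M^1_{x_1y_1}\cdots M^n_{x_ny_n}\psi\rangle .$$

We write $(pK)(\theta,y)=\sum_xp(\theta,x)K(y|x)$, and $KL$ for $K$ followed by $L$.

**Definition 3.3.** A *game* consists of finite action sets and payoffs $P_i(\theta,a_1,\dots,a_n)$. A *quantum equilibrium* under $p$ is an environment and a strategy profile, with actions as outputs, such that no player gains by using another strategy in her algebra (compare [DL], [AF]). Its *outcome* is the joint distribution of the state and the actions.

A *team problem* is a game in which all the payoffs coincide. Its *value* under $p$ is the largest expected payoff over all quantum kernels.

Two structures are *strategically equivalent* if they have the same set of quantum equilibrium outcomes in every game. They are *team equivalent* if they give the same value to every team problem.

**Observation 3.4.** The quantum kernels from $X$ to $Y$ form a compact convex set. It is a continuous affine image of the state space of the universal $C^*$-algebra generated by operators $M^i_{st}$ as in 3.2. The same holds if the permitted outputs depend on the input.

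A composite of quantum kernels is a quantum kernel: tensor the environments and use the operators $\sum_tM^i_{st}\otimes N^i_{tw}$.

**Lemma 3.5.** *Structures $p$ and $q$ are team equivalent if and only if $pK=q$ and $qL=p$ for some quantum kernels $K$ and $L$.*

**Proof.** If $pK=q$, composition shows that $p$ is worth at least as much as $q$ in every team problem. If no such $K$ exists, some function $P(\theta,y)$ has larger expectation under $q$ than anywhere on the compact convex set $\{pK\}$. In the team problem with payoff $P$, announcing one's signal under $q$ then earns more than the value under $p$. Now exchange $p$ and $q$. ∎

**Definition 3.6.** A *merger* of $p$ is its image under surjections $X_i\to\bar X_i$. It is *proper* if one of these is not a bijection. We call $p$ *reduced* if no proper merger is team equivalent to $p$.

By merging repeatedly, every structure has a *reduction*, that is, a merger which is reduced and team equivalent to it. Mergers preserve full support.

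## 4. The Theorem.

**Definition 4.1.** A partition of $\{1,\dots,k\}$ is *noncrossing* if there are no $r_1<r_2<r_3<r_4$ with $r_1,r_3$ in one block and $r_2,r_4$ in another. A *pattern* is a list $\pi=(\pi_1,\dots,\pi_n)$ of partitions of $\{1,\dots,k\}$. It is noncrossing if each $\pi_i$ is. Blocks belonging to different players may interleave freely.

For $\mathbf x=(x^1,\dots,x^k)\in X^k$, put $\xi_\pi(\mathbf x)=1$ if, for each $i$, the map $r\mapsto x^r_i$ is constant on the blocks of $\pi_i$. Otherwise put $\xi_\pi(\mathbf x)=0$. The *coincidence probabilities* of $p$ are

$$Z_p(\pi;\theta_1,\dots,\theta_k)=\sum_{\mathbf x\in X^k}\xi_\pi(\mathbf x)\prod_{r=1}^kp(\theta_r,x^r).$$

**Definition 4.2.** A *quantum relabeling* from $p$ to $q$ is an environment together with matrices $U^i=(U^i_{st})_{s\in X_i,\,t\in Y_i}$ of projections in $\mathcal A_i$. Every row and every column of $U^i$ must sum to 1. Writing $U_{xy}=\prod_iU^i_{x_iy_i}$, we also require

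$$\big(p(\theta,x)-q(\theta,y)\big)\,U_{xy}\psi=0\qquad\text{for all }\theta,x,y.\tag{4.2.1}$$

The projections in a row or column are automatically orthogonal. Transposing gives a relabeling from $q$ to $p$. On a one-dimensional space, a relabeling is just a renaming of signals. The conversion in Example 2.2 is a quantum relabeling.

**Theorem 4.3.** *Consider the following statements about finite information structures $p$ and $q$.*

a) *Their coincidence probabilities agree for every noncrossing pattern and every sequence of states.*

b) *There is a quantum relabeling from $p$ to $q$.*

c) *They are strategically equivalent.*

d) *They are team equivalent.*

*Then (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). If $p$ and $q$ are reduced and have full support, all four statements are equivalent.*

**Corollary 4.4.** *Two full-support structures are team equivalent if and only if their reductions, however chosen, have the same noncrossing coincidence probabilities.*

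**Remark 4.5.** If crossing patterns are included, the coincidence probabilities determine $p$ up to the names of the signals. This is a version of Lovász's theorem [Lo]. Möbius inversion gives the law of the states and the exact pattern of repetitions, and the law of large numbers then recovers $p$.

## 5. Coincidences and Relabelings.

**Proof that (b) implies (a).** First we claim that for noncrossing $\pi$,

$$\sum_{\mathbf x}\xi_\pi(\mathbf x)\,U_{x^1y^1}\cdots U_{x^ky^k}=\xi_\pi(\mathbf y)\cdot1.\tag{5.0.1}$$

Different players' operators commute, so the left side factors over the players. A noncrossing partition has a block of consecutive rounds. Summing over the signal on that block gives $\sum_sU^i_{st_1}\cdots U^i_{st_l}$, which is 1 if $t_1=\dots=t_l$ and 0 otherwise. Deleting the block leaves a noncrossing partition, and the claim follows by induction.

Summing (4.2.1) over $y$ gives $\sum_yq(\theta,y)U_{xy}\psi=p(\theta,x)\psi$. Applying this $k$ times,

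$$\sum_{\mathbf y}\Big(\prod_rq(\theta_r,y^r)\Big)U_{x^1y^1}\cdots U_{x^ky^k}\psi=\Big(\prod_rp(\theta_r,x^r)\Big)\psi .$$

Multiply by $\xi_\pi(\mathbf x)$, sum over $\mathbf x$, and use (5.0.1). The result is $Z_q=Z_p$. ∎

For the converse we must build an entangled state from a list of numerical equalities. The plan is to scramble each player's signals by her own random quantum permutation. Condition (a) will say that $p$ and $q$ look alike after scrambling.

**Notation 5.1.** Let $A_i$ be the universal unital $*$-algebra generated by self-adjoint idempotents $u^i_{st}$ ($s,t\in X_i$), subject to the relations that the entries of each row and of each column are mutually orthogonal and sum to 1. This is the algebra of Wang's quantum permutation group [Wa].

Put $A=A_1\otimes\dots\otimes A_n$ and $u_{xy}=\bigotimes_iu^i_{x_iy_i}$. There are $*$-homomorphisms $\Delta:A\to A\otimes A$ and $\varepsilon:A\to\mathbf C$ with

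$$\Delta u_{xy}=\sum_zu_{xz}\otimes u_{zy},\qquad\varepsilon(u_{xy})=\delta_{xy}.$$

For each $k$, the elements $v_{\mathbf{xy}}=u_{x^1y^1}\cdots u_{x^ky^k}$ form a unitary matrix $v$ over $A$, and $\Delta v_{\mathbf{xy}}=\sum_{\mathbf z}v_{\mathbf{xz}}\otimes v_{\mathbf{zy}}$. For a linear functional $\phi$ on $A$, put $L_\phi=(\phi\otimes\mathrm{id})\Delta$.

**Facts 5.2.** The algebra $A$ has a linear functional $h$, its Haar state, with the following properties.

i) We have $h(1)=1$, $h(aa')=h(a'a)$, and $h(a^*a)>0$ for $a\neq0$.

ii) Under the inner product $h(a^*a')$, the algebra $A$ is an algebraic direct sum of mutually orthogonal finite-dimensional subspaces. The projection onto each has the form $L_\phi$. Every $L_\phi$ has an adjoint of the same form.

iii) The matrix $\big(h(v_{\mathbf{xy}})\big)$ is the orthogonal projection of $\mathbf C^{X^k}$ onto the span of the $\xi_\pi$ with $\pi$ noncrossing.

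Facts (i) and (ii) are the Peter–Weyl theory of a compact quantum group with involutive antipode ([Wo], [DK]). For one factor $A_i$, fact (iii) is Banica's description of the invariant vectors ([Ba], [BC], [BS]). For $A$ it follows by tensoring, since $h$ is the tensor product of the Haar states of the factors.

**Lemma 5.3.** *Let $B$ be a unital $*$-subalgebra of $A$ with $\Delta B\subset A\otimes B$. Every unital $*$-homomorphism $\chi:B\to\mathbf C$ extends to a linear functional $\omega$ on $A$ with $\omega(aa^*)\ge0$ for all $a$.*

The proof is in the appendix.

**Proof that (a) implies (b).** Give Player $i$ a single block, give everyone else singletons, and sum over the states. This yields $\sum_sp_i(s)^k$, where $p_i$ is her marginal. These power sums determine the number of her signals. So we may assume $Y_i=X_i$.

Define self-adjoint elements of $A$ by

$$b_{\theta x}=\sum_yq(\theta,y)u_{xy},\qquad b'_{\theta x}=\sum_yp(\theta,y)u_{xy}.$$

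By 5.2(iii), $h(b_{\theta_1x^1}\cdots b_{\theta_kx^k})$ is the $\mathbf x$ coordinate of the projection of $\bigotimes_rq(\theta_r,\cdot)$ onto the span of the noncrossing $\xi_\pi$. That projection is determined by the inner products with those $\xi_\pi$, which are the numbers $Z_q(\pi;\theta_1,\dots,\theta_k)$. The same holds for $b'$ and $p$. Hence (a) gives

$$h(f(b))=h(f(b'))$$

for every noncommutative polynomial $f$.

Apply this to $f^*f$. By 5.2(i), $f(b)=0$ implies $f(b')=0$. Since $\varepsilon(b'_{\theta x})=p(\theta,x)$, it further implies that $f$ vanishes at the numbers $p(\theta,x)$. Therefore

$$\chi(b_{\theta x})=p(\theta,x)$$

defines a $*$-homomorphism on the unital algebra $B$ generated by the $b_{\theta x}$.

We have $\Delta b_{\theta x}=\sum_zu_{xz}\otimes b_{\theta z}$, so Lemma 5.3 extends $\chi$ to a positive functional $\omega$. The GNS construction represents $A$ on a Hilbert space with $\omega(a)=\langle\psi,a\psi\rangle$. The operators are bounded because the generators are projections. Let $U^i_{st}$ be the image of $u^i_{st}$, and let these generate $\mathcal A_i$.

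Since $\omega\big((b_{\theta x}-p(\theta,x))^2\big)=0$, we get

$$\sum_yq(\theta,y)U_{xy}\psi=p(\theta,x)\psi .$$

Multiplying by a single $U_{xy}$ gives (4.2.1). ∎

## 6. Relabelings and Equilibria.

A relabeling lets obedient players convert one structure into the other. We must also show that a player gains nothing by measuring the device in some other way.

**Proof that (b) implies (c).** Take an equilibrium under $q$, with vector $\eta$, algebras $\mathcal B_i$ and strategies $N^i_{ta}$. Under $p$, use the vector $\psi\otimes\eta$, the von Neumann tensor products $\mathcal A_i\otimes\mathcal B_i$, and the strategies $\sum_tU^i_{st}\otimes N^i_{ta}$. Summing (4.2.1) over $x$ gives $\sum_xp(\theta,x)U_{xy}\psi=q(\theta,y)\psi$, so the outcome is unchanged.

Consider Player One. Write $x=(s,z)$ and $y=(t,w)$, and let $U'_{zw}$ and $N'_{wa'}$ be the products of the other players' operators. Summing (4.2.1) over $t$ and $z$ gives

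$$\sum_zp(\theta,s,z)U'_{zw}\,\psi=\sum_tq(\theta,t,w)U^1_{st}\,\psi.\tag{6.0.1}$$

Call the operator on the left $D'$ and the one on the right $D$. Both are self-adjoint, and $D'$ commutes with $\mathcal A_1$. For $T\in\mathcal A_1$, write $\omega(T)=\langle\psi,T\psi\rangle$. Then

$$\omega(TD)=\langle\psi,TD'\psi\rangle=\langle D'\psi,T\psi\rangle=\omega(DT).$$

The elements $D\in\mathcal A_1$ satisfying $\omega(TD)=\omega(DT)$ for all $T$ form a unital algebra.

Group the signals $t$ into classes $c$ according to the function $q(\cdot,t,\cdot)$, and put $U_{sc}=\sum_{t\in c}U^1_{st}$. For fixed $s$ the $U^1_{st}$ are orthogonal projections. So by interpolation, $U_{sc}$ is a polynomial in the operators $D$ as $\theta$ and $w$ vary. It follows that

$$\omega(TU_{sc})=\omega(U_{sc}TU_{sc})\qquad(T\in\mathcal A_1).\tag{6.0.2}$$

Let $\tilde M_{sa}$ be any deviation by Player One under $p$. For $t\in c$, define

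$$\tilde N_{ta}=\frac1{|c|}\sum_s(\omega\otimes\mathrm{id})\big(\tilde M_{sa}(U_{sc}\otimes1)\big)\in\mathcal B_1 .$$

These operators are positive by (6.0.2). They sum over $a$ to 1, because $\sum_sU_{sc}=|c|\cdot1$. So they form a strategy under $q$.

By (6.0.1), the deviation gives state $\theta$ and actions $(a,a')$ the probability

$$\sum_{s,t,w}q(\theta,t,w)\big\langle\psi\otimes\eta,\ \tilde M_{sa}(U^1_{st}\otimes N'_{wa'})\,\psi\otimes\eta\big\rangle=\sum_{t,w}q(\theta,t,w)\langle\eta,\tilde N_{ta}N'_{wa'}\eta\rangle .$$

This is the outcome of the deviation $\tilde N$ under $q$, so it is not profitable. The same argument applies to the other players, and with $p$ and $q$ exchanged. ∎

**Proof that (c) implies (d).** A profile attaining the value of a team problem is an equilibrium. So the value is the largest equilibrium payoff. ∎

## 7. From Equal Values to Relabelings.

The kernels in Lemma 3.5 might discard part of a signal and manufacture a substitute. We show that for reduced structures with full support they cannot.

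**Observation 7.1.** Let $K$ be any stochastic matrix, let $\mu$ and $\mu K$ be strictly positive measures, and let $r$ be a real vector. Expanding the square gives

$$\sum_x\frac{r(x)^2}{\mu(x)}-\sum_y\frac{(rK)(y)^2}{(\mu K)(y)}=\sum_{x,y}\mu(x)K(y|x)\left(\frac{r(x)}{\mu(x)}-\frac{(rK)(y)}{(\mu K)(y)}\right)^2.\tag{7.1.1}$$

**Definition 7.2.** A function $\Phi$ on $X$ is *separating* if, for every $i$ and all distinct $s,s'\in X_i$, there is a profile $z$ of the other players' signals with $\Phi(s,z)\ne\Phi(s',z)$.

**Lemma 7.3.** *Let $\Phi$ be separating, and let $\Psi$ be a function on $Y$. Suppose strategies $M^i$ define a kernel $K$ such that $\Psi(y)=\Phi(x)$ whenever $K(y|x)>0$. Then $|X_i|\le|Y_i|$ for all $i$.*

*If equality holds for all $i$, there is a closed subspace containing $\psi$, invariant under all the $M^i_{st}$, on which they are projections and $\sum_sM^i_{st}=1$. In particular, $K$ is then doubly stochastic.*

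**Proof.** Fix $i$ and drop the superscript. Write $M'_{zw}$ for products of the other players' operators. A product of commuting positive operators is positive, so $K(t,w|s,z)=0$ implies $M_{st}M'_{zw}\psi=0$.

Fix $t$ and $s\ne s'$, and choose $z$ as in 7.2. Let $R$ be the sum of the $M'_{zw}$ over those $w$ with $\Psi(t,w)=\Phi(s,z)$. Then

$$RM_{st}\psi=M_{st}\psi,\qquad RM_{s't}\psi=0.$$

Since $R$ is self-adjoint and commutes with $\mathcal A_i$, the subspaces $\mathcal A_iM_{st}\psi$ and $\mathcal A_iM_{s't}\psi$ are orthogonal.

Let $R_{st}$ project onto the closure of $\mathcal A_iM_{st}\psi$. These projections commute with $\mathcal A_i$, and for fixed $t$ they are mutually orthogonal. Hence

$$|X_i|=\sum_{s,t}\langle\psi,M_{st}\psi\rangle=\sum_{s,t}\langle R_{st}\psi,M_{st}R_{st}\psi\rangle\le\sum_{s,t}\|R_{st}\psi\|^2\le|Y_i|.$$

Equality forces $M_{st}\psi=M_{st}R_{st}\psi=R_{st}\psi$ and $\sum_sR_{st}\psi=\psi$. Consequently $M_{st}^2-M_{st}$ and $\sum_sM_{st}-1$ annihilate $\psi$.

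Let $H_0$ be the closed span of the vectors $W_1\cdots W_n\psi$, where $W_j$ is a word in Player $j$'s operators. Each $W_i\psi$ equals a word in the $R_{st}$ applied to $\psi$. So an element of $\mathcal A_i$ that annihilates $\psi$ annihilates $H_0$. This is the required subspace. ∎

**Definition 7.4.** Let $p$ have full support, and let $\mathcal J$ be the set of quantum kernels $J$ with $pJ=p$. Join $x$ to $x'$ if $J(x'|x)>0$ for some $J\in\mathcal J$. Let $\Phi_p(x)$ be the connected component of $x$ in the resulting undirected graph.

**Observations 7.5.**

i) If $rJ=r$ for all $J\in\mathcal J$, then $r(x)/p(x)$ is a function of $\Phi_p(x)$, by (7.1.1). In particular, so is the posterior $p(\theta|x)$.

ii) Suppose $pK=q$ and $qL=p$ for quantum kernels $K,L$. For each $y$, choose $x'$ with $L(x'|y)>0$ and put $\Psi(y)=\Phi_p(x')$. Since $KL\in\mathcal J$, we have $\Psi(y)=\Phi_p(x)$ whenever $K(y|x)>0$.

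**Proposition 7.6.** *A full-support structure $p$ is reduced if and only if $\Phi_p$ is separating.*

**Proof.** Suppose $\Phi_p$ is separating. By 3.5, 7.5(ii) and 7.3, no team equivalent structure gives any player fewer signals. So $p$ is reduced.

For the converse, identify $s,s'\in X_i$ when $\Phi_p(s,\cdot)=\Phi_p(s',\cdot)$. Let $\bar p$ be the resulting merger, and write $\bar x$ for the profile of classes of $x$. Changing one coordinate at a time shows that $\Phi_p(x)$ depends only on $\bar x$. As a function on $\bar X$ it is separating.

We will prove that $p=\bar pQ$ for a quantum kernel $Q$. Then $\bar p$ is team equivalent to $p$. If $p$ is reduced, the classes must be singletons, as required.

*Step 1: If $J\in\mathcal J$ and $J(x'|x)>0$, then $\bar p(\bar x)=\bar p(\bar x')$.*

Let $J$ be given by $\psi$ and $M^i$. For a class $c$, put $M^i_{sc}=\sum_{t\in c}M^i_{st}$. Choose one representative of each class, and apply Lemma 7.3 with representatives as inputs and classes as outputs. This gives

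$$\sum_{s\text{ a representative}}M^i_{sc}\psi=\psi.\tag{7.6.1}$$

This holds for every choice of representatives. Changing one of them shows that $M^i_{sc}\psi$ depends only on the class of $s$.

So $J$ induces a kernel on $\bar X$. It preserves $\bar p$, and by (7.6.1) it is doubly stochastic. Now apply (7.1.1) with $\mu$ the counting measure and $r(\bar x)=\bar p(\bar x)$.

*Step 2: The distributions that can be manufactured from $\bar p$ form a $\mathcal J$-invariant set.*

Let $\mathcal C$ be the set of distributions on $X$ of the form

$$r(x)=\bar p(\bar x)\,\langle\eta,N^1_{x_1}\cdots N^n_{x_n}\eta\rangle .$$

Here $\eta$ is the vector of any environment, and the $N^i_s$ are positive operators of Player $i$ with $\sum_{s\in c}N^i_s=1$ for each class $c$. The set $\mathcal C$ is nonempty, and it is compact and convex by 3.4.

For $r\in\mathcal C$ and $J\in\mathcal J$, Step 1 gives

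$$(rJ)(x')=\bar p(\bar x')\,\langle\zeta,\hat N^1_{x'_1}\cdots\hat N^n_{x'_n}\zeta\rangle,\qquad\text{where}\quad\zeta=\eta\otimes\psi,\quad\hat N^i_t=\sum_sN^i_s\otimes M^i_{st}.$$

The $\hat N^i_t$ are positive, but we must normalize them. Put $T=\sum_{t\in c}\hat N^i_t$, so that $T\zeta=\sum_sN^i_s\eta\otimes M^i_{sc}\psi$. Summing within each class and then using (7.6.1) gives $T\zeta=\zeta$.

Let $e$ be the spectral projection of $T$ for the eigenvalue 1. For $t\in c$, replace $\hat N^i_t$ by

$$e\hat N^i_te+(1-e)/|c|.$$

These operators are positive and sum to 1. The probabilities are unchanged, because $e$ fixes $\zeta$ and commutes with the other players' operators. Doing this for every player and class shows that $rJ\in\mathcal C$.

*Step 3: The signal distribution of $p$ lies in $\mathcal C$.*

Let $r$ be the unique minimizer of the strictly convex function $\sum_xr(x)^2/p(x)$ on $\mathcal C$. For $J\in\mathcal J$, the point $rJ$ lies in $\mathcal C$, and by (7.1.1) it does at least as well. Hence $rJ=r$.

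By 7.5(i), $r(x)/p(x)$ depends only on $\bar x$. But $r$ and $p$ give the same total weight to each $\bar x$, so $r(x)=p(x)$ for all $x$. Thus $p(x)=\bar p(\bar x)Q(x|\bar x)$ for a quantum kernel $Q$ that keeps every signal in its class. The posterior also depends only on $\bar x$, so $p=\bar pQ$. ∎

**Proof that (d) implies (b) for reduced structures with full support.** Take $K$ and $L$ from Lemma 3.5. By 7.6 and 7.5(ii), Lemma 7.3 applies to both. So $|X_i|=|Y_i|$ for all $i$, both kernels are doubly stochastic, and $K$ is given by matrices of projections $U^i$ whose rows and columns sum to 1.

Fix $\theta$. With the counting measure, (7.1.1) applied to $K$ gives $\sum_yq(\theta,y)^2\le\sum_xp(\theta,x)^2$. Applied to $L$, it gives the reverse inequality. So the right side of (7.1.1) vanishes. That is, $p(\theta,x)=q(\theta,y)$ whenever $K(y|x)=\|U_{xy}\psi\|^2$ is positive. This is (4.2.1), and Theorem 4.3 is proved. ∎

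**Corollary 7.7.** *A full-support structure is reduced if its posterior $x\mapsto p(\cdot|x)$ is separating.*

*For two structures with independent signals, team equivalence and strategic equivalence coincide. Both hold exactly when the noncrossing coincidence probabilities agree after merging, for each player, the signals $s,s'$ with $p(\cdot|s,z)=p(\cdot|s',z)$ for all $z$ (and likewise in $q$).*

**Proof.** The first statement follows from 7.5(i) and 7.6.

With independent signals, the merged structure has full support and a separating posterior, so it is reduced. Moreover $p(\theta,x)=\bar p(\theta,\bar x)\prod_ip_i(x_i|\bar x_i)$. Averaging a player's strategy within each class therefore leaves the outcome unchanged, whatever the others do. So $p$ and $\bar p$ are strategically equivalent, and Theorem 4.3 applies to the mergers. ∎

## 8. Examples.

**Example 8.1: The $n$-Player Isomorphism Game.** Take two colored $n$-dimensional arrays of the same dimensions, and suppose that no two parallel slices of the first are identical. A cell of the first array is chosen. Player $i$ is told its $i$th coordinate and names the $i$th coordinate of a cell of the second. The players win if the two cells have the same color.

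Regard each array as a structure with uniform signals, whose state is the color. By Lemma 7.3, a perfect strategy restricts to a quantum relabeling, and any relabeling is a perfect strategy. So *the game can be won with certainty if and only if the two arrays have the same noncrossing coincidence probabilities.*

**Example 8.2: Two Players.** A two-player pattern defines a bipartite multigraph, with a vertex for each block and an edge for each round. The coincidence probability depends only on this graph and the states on its edges. *The graphs arising from noncrossing patterns are exactly the planar ones without isolated vertices.*

Given a noncrossing pattern, place the rounds on a line. Draw Player One's blocks above it and Player Two's below.

Conversely, take a connected plane bipartite multigraph. For each two consecutive edges at a vertex of Player Two, draw an arc alongside them joining their other ends. These arcs connect all of Player One's vertices, so they contain a spanning tree on those vertices. The boundary of a thin neighborhood of this tree is a closed curve crossing each original edge once. Number the edges along the curve. Each player's vertices, with their half-edges, form disjoint stars on one side of it, so both partitions are noncrossing. For a disconnected graph, concatenate the components.

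**Example 8.3: Undecidability.** Given a simple graph, let two players receive independent uniform vertices. Let the state say whether these are equal, adjacent, or neither. This structure is reduced, by 7.7.

Its planar coincidence probabilities carry the same information as the homomorphism counts from planar graphs. In one direction, write "neither" as $1-\text{equal}-\text{adjacent}$, and delete or contract edges. In the other, subdivide each edge of a planar graph and label the halves "equal" and "adjacent". The number of vertices can be read from either list.

Equality of all planar homomorphism counts is undecidable [MR]. Hence *team equivalence and strategic equivalence are undecidable, even with two players, three states and independent uniform signals.*

**Example 8.4: Two Witnesses.** With three or more players, noncrossing patterns can determine everything. Let $p_{ij}$ be the distribution of $(\theta,x_i,x_j)$. Call $j\ne i$ a *witness* for $i$ if $s\mapsto p_{ij}(\cdot,s,\cdot)$ is injective. *If every player has two witnesses, then any structure with the same noncrossing coincidence probabilities as $p$ is a renaming of $p$.*

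To see this, take a relabeling from Theorem 4.3. Sum (4.2.1) over all coordinates except $x_j$ and $y_i=t$. This shows that

$$\sum_sp_{ij}(\theta,s,x_j)U^i_{st}\psi\in\mathcal A_j\psi .$$

The operators $T\in\mathcal A_i$ with $T\psi\in\mathcal A_j\psi$ form a unital algebra. If $j$ is a witness, interpolation puts every $U^i_{st}$ in this algebra.

Now use the usual monogamy argument (as in [KK]). For entries $T,T'$ of $U^i$, write $T\psi=S\psi$ and $T'\psi=S'\psi$, with $S$ and $S'$ belonging to different witnesses. Then

$$TT'\psi=S'S\psi=SS'\psi=T'T\psi .$$

As in 7.3, all the projections therefore commute on the subspace they generate from $\psi$. Choose a joint eigenspace not orthogonal to $\psi$. On it each $U^i$ is an ordinary permutation matrix, and by (4.2.1) these permutations carry $p$ to $q$.

**Example 8.5: Full Support Is Needed.** For a graph $G$, define $p_G$ as follows. With probability 1/2 the state is "equal", and both players see the same uniform vertex. Otherwise the state is "adjacent", and they see the ends of a uniform ordered edge.

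Let $N$ be a large power of 2. Let $\Omega$ be the orthogonality graph on $\{\pm1\}^N$, and let $K_N$ be the complete graph. Entangled players can color $\Omega$ with $N$ colors, agreeing on equal vertices and differing on adjacent ones [BCT]. Followed by a shared random permutation, this converts $p_\Omega$ to $p_{K_N}$. The rows of a Hadamard matrix, moved by a shared random signed permutation of the coordinates, convert back.

So $p_{K_N}$, which is reduced by 7.7, is team equivalent to any reduction of $p_\Omega$. Suppose there were a quantum relabeling between these two. The reduction would then give each player $N$ signals, and each signal pair would determine the state. Player One's merging map would be a proper $N$-coloring of $\Omega$. For large $N$ there is none [FR].

**Remark 8.6.** Suppose two full-support structures have the same team values when these are computed as suprema over finite-dimensional environments. The separation argument in 3.5 gives conversions in both directions that are limits of finite-dimensional kernels. These are quantum kernels by 3.4, so the condition of Corollary 4.4 holds. We do not claim the converse for finite-dimensional environments, since the space built in Section 5 may be infinite-dimensional. Nor have we classified strategic equivalence for correlated structures that are not reduced.

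## Appendix: Proof of Lemma 5.3.

Expectations onto subalgebras such as $B$, and their positivity, are known in the theory of quantum homogeneous spaces; see [DY] and [Ch]. We give a direct proof of the case we need.

Since $\Delta B\subset A\otimes B$, every $L_\phi$ preserves $B$. By 5.2(ii), $B$ is the direct sum of its intersections with the finite-dimensional summands of $A$. Hence $A=B\oplus B^\perp$. Every $L_\phi$ also preserves $B^\perp$, because its adjoint preserves $B$.

Let $E:A\to B$ be the projection. Because $h$ is a trace, $B^\perp$ is closed under $*$ and under multiplication by $B$ on either side. So for $b,b'\in B$,

$$E(a^*)=E(a)^*,\qquad E(bab')=bE(a)b',\qquad h(E(a))=h(a).\tag{A.1}$$

Also $E$ commutes with every $L_\phi$, and $\varepsilon L_\phi=\phi$. Thus $\phi(Ea)=\varepsilon(EL_\phi a)$ for all $\phi$, which says that

$$E=(\mathrm{id}\otimes\varepsilon E)\Delta.\tag{A.2}$$

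Put $\omega=\chi E$. This extends $\chi$, and it remains to prove positivity.

Since rows of $u$ sum to 1, any $a\in A$ can be written, for a large enough $k$, as $\sum_\alpha\lambda_\alpha v_\alpha$, where $\alpha$ runs over pairs $(\mathbf x,\mathbf y)\in X^k\times X^k$. Define a self-adjoint matrix $G$ over $B$ by

$$G_{\alpha\beta}=E(v_\alpha v_\beta^*).$$

By (A.2), $G=VG_0V^*$. Here $V=v\otimes I$ is a unitary matrix over $A$, and $G_0=\varepsilon(G)$ is a Hermitian matrix of scalars. The spectral decomposition of $G_0$ therefore gives

$$G=\sum_jg_jF_j,$$

where the $g_j$ are real and the $F_j$ are nonzero, mutually orthogonal, self-adjoint idempotents. Each $F_j$ is a polynomial in $G$, so its entries lie in $B$.

Fix $j$, write $F=F_j$, and put $w_\alpha=\sum_\beta F_{\alpha\beta}v_\beta$. By (A.1), the diagonal entries of $FGF=g_jF$ are the elements $E(w_\alpha w_\alpha^*)$. Applying $h$, summing, and using $F=FF^*$, we obtain

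$$g_j\sum_{\alpha,\beta}h(F_{\alpha\beta}F_{\alpha\beta}^*)=\sum_\alpha h(w_\alpha w_\alpha^*)\ge0 .$$

The sum on the left is positive by 5.2(i), so $g_j\ge0$.

Finally, apply $\chi$ entrywise. Each $\chi(F_j)$ is an orthogonal projection, so $\chi(G)=\sum_jg_j\chi(F_j)$ is positive semidefinite. Therefore

$$\omega(aa^*)=\sum_{\alpha,\beta}\lambda_\alpha\,\chi(G)_{\alpha\beta}\,\overline{\lambda_\beta}\ge0.\qquad∎$$
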